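# Scouting in Decentralized Online Learning: The Price of a Fixed Unknown Common Loss in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ nodes whose losses are an unknown common convex function plus an adversarial term of weight $\beta$. Each node sees one sub-gradient per round, with variance $\sigma^2$, at the point it plays. For a smooth common loss, the known dynamic regret bound of gossip gradient descent has leading term $(n\sqrt\beta+\sqrt n\sigma)\sqrt{TM}$, where $T$ is the horizon and $M$ is the path budget. We determine how far this coefficient can be lowered when the common loss is constant in time, the adversary is oblivious, and messages are unrestricted. Up to logarithms and factors polynomial in the dimension and the network diameter, the best coefficient valid for all $T$ and $M$ is
$$n\beta+\sqrt n\,\sigma+\min\{(n\beta)^{3/4},\,L^{1/6}(n\beta)^{5/6}\},$$
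where $L\le\infty$ is the smoothness of the common loss. The lower bound needs logarithmic dimension. We also show that the last term can be dropped when $T/(1+M)\ge\beta^{-10}$.

## 1 Introduction

Let an online algorithm $A$ make node $i$ play $x_{i,t}$ in round $t$, with expected loss function $F_{i,t}$. Its dynamic regret with budget $M$ is
$$\mathcal R_T^A=\sup_{\sum_t\|x^*_{t+1}-x^*_t\|\le M}\ \mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(F_{i,t}(x_{i,t})-F_{i,t}(x_t^*)\big).\tag{1}$$

The manuscript [Gossip, 2019] splits each loss into an adversarial part of weight $\beta$ and a stochastic part whose mean $H$ is smooth and common to all nodes. When $H$ does not change over time, its Corollary 1 bounds the regret of decentralized online gradient descent (DOG) by a term of order $(n\sqrt\beta+\sqrt n\sigma)\sqrt{TM}$, plus a start-up cost. If $H$ were zero, the coefficient could be $n\beta+\sqrt n\sigma$. Since a fixed $H$ can be learned, one may hope to replace $\sqrt\beta$ by $\beta$ in general.

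This is impossible with one sub-gradient per node and round. Already in logarithmic dimension, $H$ can hide more walls than the network ever visits. Whenever the optimum moves, the nodes must locate a new wall. If they advance slowly, all of them lag behind, and if they advance quickly, one of them overshoots.

Balancing these two costs limits the exponent of $\beta$ to $5/6$ for smooth $H$, and to $3/4$ for non-smooth $H$. We give an algorithm that attains both exponents, up to logarithms and polynomial factors in the dimension and the diameter. It requires a convex, time-invariant $H$ and an oblivious adversary, and it exchanges sub-gradients as well as models.

## 2 Related work

For one learner and Lipschitz convex losses, the optimal dynamic regret has order $\sqrt{T(1+M)}$ [Zinkevich, 2003, Zhang et al., 2018]. We review the work that exploits a shared or slowly changing component.

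### 2.1 Decentralized online learning

Zhao et al. [2019] analyze DOG for smooth losses and obtain the coefficient $n+\sqrt n\sigma$ when the mean gradients have norm at most one. Patel et al. [2023] show that collaboration does not help with exact gradients against a general adversary. Sahu et al. [2026] recover a benefit for static regret with smooth, noisy and mildly varying losses. These papers do not bound from below the cost of an unknown common loss.

### 2.2 Dynamic regret

Chiang et al. [2012] and Sachs et al. [2022] bound the regret by the variation and the variance of smooth gradients. The closest result is the dynamic bound of Chen et al. [2023]. Applied to the average loss on a complete graph with $L=1$, it gives
$$O\big((n\beta+\sqrt n\sigma)\sqrt{T(1+M)}+n(1+M)\big).$$
At $T/(1+M)=1/\beta$, this is no better than $n\sqrt{\beta T(1+M)}$. Their non-smooth version uses implicit updates, which access whole loss functions.

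Several static results do without smoothness. Duchi et al. [2012] and Cai et al. [2026] treat a fixed objective. Sakaue [2026] bounds the regret through the comparator's excess over the per-round minima, which can have order $\beta T$ here.

We borrow several techniques:

- Asymmetric search costs appear in posted pricing [Kleinberg and Leighton, 2003].
- Algorithm 1 uses accuracy certificates [Nemirovski et al., 2010], doubling sample sizes [Agarwal et al., 2011], randomly placed exploration [Awerbuch and Kleinberg, 2004] and robust means [Nemirovski and Yudin, 1983].
- Algorithm 2 uses optimistic exponential weights [Rakhlin and Sridharan, 2013], and rebuilds a function from sub-gradients as in Rockafellar [1966].
- Delays are handled as in Weinberger and Ordentlich [2002].

## 3 Notations

The norm $\|\cdot\|$ is Euclidean, $\mathcal X$ is the unit ball of $\mathbb R^d$, and $y_+=\max\{y,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. For a real random variable, $\|\cdot\|_p$ is its $L^p$ norm. We write $\lambda$ for the smallest odd integer that is at least $16\ln(6nT/\beta)$, and set
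$$S=\min\Big\{(n\beta)^{-1/2},\Big(\frac{L}{n\beta}\Big)^{1/3}\Big\},\qquad B=n\beta+\sqrt n\,\sigma,\qquad \Lambda=B+n\beta\sqrt S .$$
The number $S$ will be the time needed to locate a wall. It satisfies
$$\min\{1/S,\ L/S^2\}=n\beta S.\tag{2}$$

## 4 Problem formulation

### 4.1 Setup

The nodes form a connected graph of diameter at most $D$, where $D\ge1$. In round $t$, node $i$ plays $x_{i,t}\in\mathcal X$ and observes one stochastic sub-gradient $\partial f_{i,t}(x_{i,t};\xi_{i,t})$. It then exchanges arbitrary messages with its neighbours. The expected loss is
$$F_{i,t}=\beta g_{i,t}+H,$$
where we have absorbed the factor $1-\beta$ of [Gossip, 2019] into $H$. The reference points in (1) lie in $\mathcal X$.

Algorithms know the graph and all numerical parameters, and may share randomness. We write $\mathcal R_T^*$ for the infimum over algorithms of the worst regret under Assumption 1 below.

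### 4.2 Application scenarios

**A shared population.** Suppose that most records at every node come from one unknown distribution, and the others are local and arbitrary. Then $H$ is the population risk. For the hinge loss with discrete features, it is not smooth.

**A shared penalty.** The penalty $\|Qx\|_1$, which [Gossip, 2019] proposes for communication efficiency, violates that manuscript's smoothness assumption. It is covered by $L=\infty$. Our lower bound concerns methods that, like DOG, access $H$ only at the points they play.

## 5 Algorithm

We describe the methods for $D=1$, so that every node knows all earlier feedback. For larger $D$, flood the feedback and run a separate copy on each residue class of rounds modulo $D$.

Group the rounds into consecutive pairs. In each pair, a fair coin makes one round a *scouting round* and the other a *measuring round*. A *sample at $x$* is the feedback of a node that plays $x$ in a scouting round. Nodes with no task play the current model $b_k$. Put $\epsilon_k=\beta+2\sigma/\sqrt k$.

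**Estimate$(x,k)$.** Take $\lambda$ groups of $k$ samples at $x$. Return a group mean that is within $2\epsilon_k$ of more than half of the group means, or $0$ if there is none.

Algorithm 1 uses the parameters
$$N=1+\lceil S\rceil,\quad m=nN,\quad \epsilon=\epsilon_m,\quad \tau=2d\lambda^4N,\quad \eta=\epsilon^{-1}\sqrt{\tau(1+M)/T}.$$
If $\tau(1+M)>T$, it is run with $M=0$. Its main subroutine advances along a segment until $H$ starts to rise steeply.

**Probe$(b,\omega,\ell,\gamma)$.** Here $\omega$ is a unit vector, and $x(s)=b+s\omega\in\mathcal X$ for $0\le s\le\ell$.

1. *Walk.* Let $s_j=(j-1)\ell/(N-1)$ and $\hat P_0=0$. For $j=1,\dots,N$, take samples $y_j^1,\dots,y_j^\lambda$ at $x(s_j)$. Let $\hat P_j$ be the median over $l$ of $\frac1N\sum_{i\le j}\langle y_i^l,\omega\rangle$. Stop as soon as $\hat P_j-\min_{0\le i\le j}\hat P_i>\gamma+2\epsilon_N$. Let $s^+$ be the last $s_j$ visited, and let $s^-=0$.
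2. *Bisect* $\lceil\log_2(1/\beta)\rceil$ times. At $s=(s^-+s^+)/2$, compute $v=\text{Estimate}(x(s),k)$ for $k=1,2,4,\dots$, with the last size capped at $m$. As soon as $\langle v,\omega\rangle\ge\gamma+3\epsilon_k$, set $s^+=s$ and end this bisection. If that never happens, set $s^-=s$.
3. *Return* $x=x(s^+)$ and $v=\text{Estimate}(x,m)$.

**Algorithm 1** Scouted proximal method.

**Require:** $b_1=0$ and $a_0=a_1=0$. For each block $k=1,2,\dots$ of $\tau$ rounds:

1. Set $\gamma_k=\|a_{k-1}\|+3\epsilon$. Set $\rho_1=1$, and $\rho_k=r_k+\eta(\gamma_{k-1}+\gamma_k+4\epsilon)$ for $k\ge2$.
2. *Measuring rounds, for $k\ge2$.* Every node draws $(x,v)\sim\mu_k$, plays $x$, and records its feedback minus $v$. Let $a_k$ be the average record of the block.
3. *Scouting rounds.* Let $\mathcal P_1=\mathcal X$. For $j=1,\dots,d\lambda$:
   - Let $c_j$ be the centroid of $\mathcal P_j$, and let $\omega$ point from $b_k$ to $c_j$.
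   - Let $(x_j,v_j)=\text{Probe}(b_k,\omega,\min\{\rho_k,\|c_j-b_k\|\},\gamma_k)$.
   - Let $q_j=v_j+a_{k-1}+(x_j-b_k)/\eta$ and $\mathcal P_{j+1}=\{u\in\mathcal P_j:\langle q_j,u-c_j\rangle\le0\}$.
4. Choose probability weights $w_j$ that minimize $\max_{u\in\mathcal X}\sum_jw_j\langle q_j,x_j-u\rangle$. Let $\mu_{k+1}$ give mass $w_j$ to $(x_j,v_j)$.
5. Set $b_{k+1}=\mathbb E_{\mu_{k+1}}x$ and $r_{k+1}=(\mathbb E_{\mu_{k+1}}\|x-b_k\|^2)^{1/2}$.

The second method is meant for slow dynamics. It learns a lower model $\hat H_k$ of $H$.

**Algorithm 2** Exponential weights with a learned model.

**Require:** $\epsilon=\epsilon_n$, $\tau=2\lambda$, $\eta=(d\epsilon)^{-1}\sqrt{\tau(1+M)/T}$, $r=C_0\eta$, $\kappa=r/(12\epsilon)$ and $Z=1+\eta\epsilon^{-4}$, where $C_0\ge36$ is a large absolute constant. Start from $z_1=0$ and $\hat H_1=0$. For each block $k$ of $\tau$ rounds:

1. All nodes play the mean $b_k$ of the density on $\mathcal X$ proportional to $\exp\big(-[\frac12\|w-z_k\|^2+(\kappa+\eta)\hat H_k(w)]/r^2\big)$.
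2. Let $v_k=\text{Estimate}(b_k,n)$, and let $y_k$ be the average feedback of the measuring rounds.
3. Set $\hat H_{k+1}(w)=\max\{\hat H_k(w),\ \hat H_k(b_k)+\langle v_k,w-b_k\rangle-3\epsilon\sqrt{r^2+\|w-b_k\|^2}\}$.
4. Let $z_{k+1}$ be the projection of $z_k-\eta y_k$ onto the ball of radius $Z$.

## 6 Theoretical analysis

**Assumption 1.** *Let $0<\beta\le1/2$, $0\le\sigma\le1$ and $0<L\le\infty$.*

- *The losses are fixed in advance, and the $\xi_{i,t}$ are independent.*
- *$H$ and every $F_{i,t}$ are convex on $\mathcal X$. They have fixed sub-gradient selections with $\|\partial H(x)\|\le1$ and $\|\partial F_{i,t}(x)-\partial H(x)\|\le\beta$.*
- *The feedback at $x$ has mean $\partial F_{i,t}(x)$ and mean squared deviation at most $\sigma^2$.*
- *$\partial H$ is $L$-Lipschitz on $\mathcal X$. For $L=\infty$ this imposes no condition.*

Integration along segments shows that $F_{i,t}-H$ is $\beta$-Lipschitz. Each $F_{i,t}$ varies by at most $3$ on $\mathcal X$.

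### 6.1 Main results

**Theorem 1.** *On every graph and in every dimension, $\mathcal R_T^*\gtrsim\min\{n\beta T,\ B\sqrt{T(1+M)}\}$. If $d\ge1+\log_2(2nT)$, then*
$$\mathcal R_T^*\gtrsim\min\Big\{n\beta T,\ \ B\sqrt{T(1+M)}+n\beta S\,(1+M)\Big\}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathcal R_T\lesssim\lambda^2\sqrt{dD}\ \Lambda\sqrt{T(1+M)}+dD\lambda^4\,n(1+S).$$

**Theorem 3.** *Under Assumption 1, Algorithm 2 satisfies*
$$\mathcal R_T\lesssim d\sqrt{D\lambda}\ B\sqrt{T(1+M)}+D\lambda\,n\beta^{-4}(1+M).$$

The first two theorems identify the best coefficient that is valid for all $T$ and $M$.

**Corollary 1.** *Fix any $n,\beta,\sigma,L$ as in Assumption 1, and any $M\ge1/\beta$. Let $T=\lceil(\Lambda/(n\beta))^2(1+M)\rceil$ and $d=1+\lceil\log_2(2nT)\rceil$. On the complete graph,*
$$\Lambda\sqrt{T(1+M)}\ \lesssim\ \mathcal R_T^*\ \lesssim\ \lambda^5\Lambda\sqrt{T(1+M)}.$$

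In two regimes, the unknown $H$ does not affect the leading term, even if $L=\infty$.

**Corollary 2.** *Fix $d$ and $D$. Up to powers of $\lambda$ and an additive term of order $n$, $\mathcal R_T^*$ has order $B\sqrt{T(1+M)}$ in each of the following cases:*

- *$B\ge1$ and $T/(1+M)\ge(B/(n\beta))^2$;*
- *$T/(1+M)\ge\beta^{-10}$.*

### 6.2 Connections with the previous results

**The exponent of $\beta$.** Consider guarantees of the form
$$\mathrm{poly}(d,D,\lambda)\Big[(n\beta^{\alpha}+\sqrt n\sigma)\sqrt{T(1+M)}+\mathrm{poly}(n,1/\beta)\Big].$$
The leading term in [Gossip, 2019] has $\alpha=1/2$. Theorem 2 gives $\alpha=5/6$ for $L=1$, and $\alpha=3/4$ for $L=\infty$. Neither value can be increased. To see this, apply Corollary 1 with $n=1$, $\sigma=0$ and $M$ a large fixed power of $1/\beta$, and let $\beta\to0$. In particular, the term linear in $M$ in the bound of Chen et al. [2023] cannot simply be dropped.

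**Communication without noise.** Let $\sigma=0$ and $L=\infty$. Give every node the same hard instance from Corollary 1 for a single learner. Isolated nodes pay a total coefficient of order $n\beta^{3/4}$. On a complete graph, Theorem 2 gives $n\beta+(n\beta)^{3/4}$, up to logarithms. So communication saves a factor $\min\{n,1/\beta\}^{1/4}$ with exact gradients, unlike in the setting of Patel et al. [2023]. The saving arises because one node can bear the overshoot for all.

**What is not settled.** We do not determine $\mathcal R_T^*$ at every ratio $T/(1+M)$. If $\Lambda\gg B$ and this ratio lies between $S$ and $\beta^{-10}$, our bounds can differ by a further factor of order $\Lambda/B$. We also make no claim about the optimal powers of $d$ and $D$, about running time, or about a common loss that changes over time.

## References

A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *NIPS*, 2011.

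B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. arXiv:2302.04552, 2023.

C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.

J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

[Gossip, 2019] Gossip online learning: Exchanging local models to track dynamics. Manuscript, January 11, 2019.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

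M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 1966.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.

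H. Sahu, P. Jawanpuria, and P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized online learning: Take benefits from others' data without sharing your own to track global trend. arXiv:1901.10593, 2019.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix

**Proof to Theorem 1:**

We construct random instances that are hard for every deterministic algorithm, even if all nodes see all earlier feedback. Averaging then covers randomized algorithms.

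Let $K=\min\{T,1+\lfloor M/2\rfloor\}$, so that $K\ge\min\{T,(1+M)/3\}$. Each instance has $K$ epochs of $\ell$ rounds. The reference point is constant on each epoch, so its path has length at most $2(K-1)\le M$. It always minimizes $H$. After the last epoch it stays put and $g_{i,t}=0$, so the remaining regret is non-negative.

*The classical term.* Take $H=0$ and $\ell=\lfloor T/K\rfloor$, and write $x^{(1)}$ for the first coordinate.

First let $g_{i,t}(x)=\zeta_tx^{(1)}$, with independent uniform signs $\zeta_t$. The algorithm has expected loss zero. By Khintchine's inequality, the best point of an epoch gains at least $n\beta\sqrt{\ell/2}$ in expectation. Hence $\mathcal R_T^*\gtrsim n\beta\sqrt{KT}$.

Next, for $\sigma>0$, let $F_{i,t}(x)=\delta\zeta_kx^{(1)}$ in epoch $k$, where $\delta=\min\{\beta,\sigma/(2\sqrt{n\ell})\}$. Add $N(0,\sigma^2)$ noise to the first coordinate of the feedback. The two possible laws of an epoch's feedback have Kullback–Leibler divergence $2n\ell\delta^2/\sigma^2\le1/2$. By Pinsker's inequality, every play satisfies $\mathbb E\,\zeta_kx^{(1)}\ge-1/2$. Hence
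$$\mathcal R_T^*\ge nK\ell\delta/2\gtrsim\min\{n\beta T,\sigma\sqrt{nKT}\}.$$
The two bounds prove the first claim.

*The search term.* If $S<128$, the first claim implies the second. So let $S\ge128$ and $\ell=\min\{\lfloor T/K\rfloor,\lfloor S\rfloor\}$. We use no noise.

By volume, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $2^{d-1}\ge2nT$ points. Lifting it to a hemisphere gives unit vectors $p_1,\dots,p_{2nT}$ at mutual distance at least $\frac12$. Put $a=1/32$. The cap $\{x\in\mathcal X:\langle p_j,x\rangle>1-a\}$ lies in the open ball of radius $\frac14$ around $p_j$. The caps are therefore disjoint.

Let $\phi(y)=0$ for $y\le0$, and $\phi(y)=\int_0^y\min\{Ls,1\}\,ds$ for $y>0$. Draw independent uniform $\theta_j\in[1-a,1]$, and define
$$H(x)=\sum_j\phi(\langle p_j,x\rangle-\theta_j).$$
A vanishing summand is given sub-gradient $0$. At most one summand is non-zero at any point of $\mathcal X$, so $H$ satisfies Assumption 1.

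In epoch $k$, draw a fresh uniform index $j=j_k$. Set $g_{i,t}(x)=-\langle p_j,x\rangle$ and $x_t^*=\theta_jp_j$. A play with $y=\langle p_j,x\rangle-\theta_j$ has regret at least $\phi(y)-\beta y$. Since $2\beta\le1$, we have $\phi(y)\ge2\beta y-2\beta^2/L$. The regret of the play is thus at least
$$c(y)-\beta^2/L,\qquad\text{where } c(y)=\tfrac12\phi(y)+\beta(-y)_+\ge0.\tag{3}$$

At most $nT$ caps are ever visited. So, with probability at least $\frac12$, cap $j_k$ is unvisited when epoch $k$ begins. Fix the indices and all thresholds other than $\theta=\theta_{j_k}$. Whether this cap is unvisited does not depend on $\theta$. On that event, $\theta$ is therefore still uniform.

Consider the run with $\theta=1$. Let $W_t$ be the maximum of $1-a$ and all values $\langle p_{j_k},x\rangle$ played in the first $t$ rounds of the epoch. The true run makes the same plays up to and including the first round with $W_t>\theta$. There are two cases.

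- Suppose $W_\ell\le1-a/2$. With probability $\frac14$ we have $\theta\ge1-a/4$, and then every play has $c\ge\beta a/4$. The expected total of $c$ is at least $an\beta\ell/16$.
- Suppose $W_\ell>1-a/2$. Every $\theta<1-a/2$ is crossed. The thresholds within $a/(4\ell)$ below one of $W_1,\dots,W_\ell$ have total length at most $a/4$. So, with probability at least $\frac14$, some play has $y\ge a/(4\ell)$.

In the second case, use $\phi(y)\ge\frac12\min\{y,Ly^2\}$ for $y>0$. The expected total of $c$ is at least
$$\frac18\,\phi\Big(\frac a{4\ell}\Big)\ge\frac{a^2}{256}\min\Big\{\frac1\ell,\frac L{\ell^2}\Big\}\ge2^{-18}n\beta\ell,$$
where the last step uses (2) and $\ell\le S$.

Finally, $\beta/L\le S^{-3}\le2^{-21}$. By (3), every epoch has expected regret at least $(2^{-19}-2^{-21})n\beta\ell$. Since $K\ell\gtrsim\min\{T,S(1+M)\}$, the second claim follows. ∎

**Proof to Theorem 2:**

We begin with three reductions, which also apply to Algorithm 2.

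*Delay.* Feedback reaches every node within $D$ rounds, so each copy operates as if $D=1$. The horizons $T_j$ of the copies satisfy $\sum_j\sqrt{T_j}\le\sqrt{DT}$. A subsequence of the reference path has length at most $M$. It suffices to treat $D=1$.

*Estimation failures.* We analyze the corrected run of Lemma 1. This changes the expected regret by at most $3n$.

*Blocks.* Let $K=\lfloor T/\tau\rfloor$, and let $\bar F_k$ be the average of the $F_{i,t}$ in block $k$. Among the reference points of that block, let $u_k$ have the smallest value of $H$. Then
$$F_{i,t}(u_k)-F_{i,t}(x_t^*)\le\beta\|u_k-x_t^*\|.$$
So replacing $x_t^*$ by $u_k$ costs at most $n\tau\beta M$, and $\sum_k\|u_{k+1}-u_k\|\le M$. The first block and the incomplete last block cost at most $6n\tau$ together. This also settles the case $\tau>T$.

Now assume $\tau(1+M)\le T$. Lemma 2 bounds the total of $H(x)-H(b_k)$ over the scouting plays of block $k$ by $11d\lambda^4m\gamma_k\rho_k=\frac{11}2n\tau\gamma_k\rho_k$. The $\beta$-Lipschitz parts add at most $\frac12n\tau\beta\rho_k$. Also, $F_{i,t}(b_k)\le\mathbb E_{\mu_k}F_{i,t}(x)$ by convexity. Hence the expected regret of block $k\ge2$ against $u_k$ is at most $n\tau\,\mathbb EX_k$, where
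$$X_k=\mathbb E_{\mu_k}\bar F_k(x)-\bar F_k(u_k)+6\gamma_k\rho_k.$$

Each round is a measuring round with probability $\frac12$. Given the earlier blocks, $a_k$ therefore has mean
$$\bar a_k=\mathbb E_{\mu_k}[\partial\bar F_k(x)-v].$$
On the support of $\mu_k$ we have $\|\partial F_{i,t}(x)-v\|\le4\epsilon$. Conditioning on the coins and the draws gives
$$\mathbb E\|a_k\|^2\le16\epsilon^2+2\sigma^2/(n\tau)\le17\epsilon^2.\tag{4}$$

Both $\|b_k-b_{k-1}\|$ and $\mathbb E_{\mu_k}\|x-b_k\|$ are at most $r_k$. Thus
$$\begin{aligned}
X_k&\overset{①}\le\mathbb E_{\mu_k}\langle v,x-u_k\rangle+4\epsilon r_k+\langle\bar a_k,b_k-u_k\rangle+6\gamma_k\rho_k\\
&\overset{②}\le\frac{\|b_{k-1}-u_k\|^2-\|b_k-u_k\|^2}{2\eta}+\langle\bar a_k-a_{k-2},b_k-u_k\rangle\\
&\qquad-\frac{r_k^2}{2\eta}+4\epsilon r_k+6\gamma_k\rho_k+\eta\epsilon\gamma_{k-1}.
\end{aligned}$$
Step ① is the sub-gradient inequality for $\bar F_k$, and step ② is Lemma 3.

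Sum over $k=2,\dots,K$. The first terms total at most $(1+4M)/(2\eta)$, because $u\mapsto\|b-u\|^2$ is $4$-Lipschitz on $\mathcal X$.

In the second terms, we may replace $\bar a_k$ by $a_k$ under the expectation. Since $a_0=a_1=0$, shifting the index and using (4) gives
$$\mathbb E\sum_{k=2}^K\langle a_k-a_{k-2},b_k-u_k\rangle\le\mathbb E\sum_{k=2}^{K-2}\|a_k\|(r_{k+1}+r_{k+2})+5\epsilon(2M+4).$$

After we expand $\rho_k$, the total coefficient of $r_k$ is at most $Q_k=4\epsilon+6\gamma_k+\|a_{k-1}\|+\|a_{k-2}\|$. We have $Q_kr_k-r_k^2/(2\eta)\le\eta Q_k^2/2$. By (4), this term and the other remaining terms have expectation $O(\eta\epsilon^2)$ per block. Therefore
$$\mathcal R_T\lesssim n\tau\Big(\frac{1+M}\eta+\frac T\tau\eta\epsilon^2+\epsilon(1+M)+1\Big)\lesssim n\epsilon\sqrt{\tau T(1+M)}+n\tau.\tag{5}$$

If $\tau\le T<\tau(1+M)$, apply (5) with $M=0$ to the reference point with the smallest value of $H$. The extra cost is at most $2n\beta T\le2n\epsilon\sqrt{\tau T(1+M)}$, so the final bound in (5) still holds.

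It remains to note that
$$n\epsilon\sqrt\tau=\sqrt{2d}\,\lambda^2(n\beta\sqrt N+2\sqrt n\sigma)\lesssim\sqrt d\,\lambda^2\Lambda$$
and $n\tau\lesssim d\lambda^4n(1+S)$. ∎

**Proof to Theorem 3:**

Use the same three reductions, and normalize $\min H=0$. Since $\|v_k-\partial H(b_k)\|\le3\epsilon$, induction and the sub-gradient inequality give $0\le\hat H_k\le H\le2$.

Since $\epsilon\le3$, the function $\hat H_k$ is $19$-Lipschitz and $\eta\le\kappa$. The function $\hat H_k+\frac{3\epsilon}{2r}\|\cdot\|^2$ is a maximum of convex functions. So, for $0\le\kappa'\le2\kappa$,
$$U(w)=\big[\tfrac12\|w-z\|^2+\kappa'\hat H_k(w)\big]/r^2\quad\text{is }\tfrac1{2r^2}\text{-strongly convex}.\tag{6}$$

With $w$ uniform on $\mathcal X$, define
$$\Phi_k(z,u)=\tfrac12\|u-z\|^2+r^2\ln\mathbb E_w\exp\Big(-\big[\tfrac12\|w-z\|^2+\kappa\hat H_k(w)\big]/r^2\Big).$$
For $\|z\|\le Z$ and $u\in\mathcal X$, the terms $\frac12\|z\|^2$ cancel, so $|\Phi_k|\le\frac12+2Z+2\kappa\lesssim Z$. On the same set, $\Phi_k$ is $2Z$-Lipschitz in $u$.

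Let $\bar w$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-U}$, with $\kappa'=\kappa$. Then $\nabla_z\Phi_k=\bar w-u$, and Lemma 4 gives $\nabla_z^2\Phi_k=\Sigma/r^2\preceq2I$.

*The gradient step.* Let $\bar y_k$ be the mean of $y_k$ given the earlier blocks and the coins. Under this conditioning, $y_k-\bar y_k$ is centred, is independent of $v_k$, and has second moment at most $\epsilon^2$. Moreover, $\|\bar y_k-\partial H(b_k)\|\le\beta$, and the average of $\bar y_k$ over the coins of the block is $\partial\bar F_k(b_k)$. Lemma 5 and the Hessian bound give
$$\mathbb E\big[\Phi_{k+1}(z_k-\eta y_k,u_k)-\Phi_k(z_k,u_k)+\eta\langle\partial\bar F_k(b_k),b_k-u_k\rangle\big]\lesssim d^2\eta^2\epsilon^2.$$

*The projection.* Consider $z=\zeta\omega$ with $\|\omega\|=1$ and $\zeta\ge Z$, and use the model $\hat H_{k+1}$. Moving $z$ radially inward increases $\Phi_{k+1}$ at rate at most $\delta=1-\langle\bar w,\omega\rangle$. Lemma 4 gives $U(\bar w)\le U(\omega)+O(d)$, which implies
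$$\tfrac12\|\bar w-\omega\|^2+(\zeta-1)\delta\le19\kappa\|\bar w-\omega\|+O(dr^2).$$
Hence $\delta\lesssim(\kappa^2+dr^2)/(Z-1)\lesssim d\eta\epsilon^2$. The projection moves $z$ by at most $\eta\|y_k\|$, and $\mathbb E\|y_k\|\le3$. Its expected cost is $O(d\eta^2\epsilon^2)$.

Summing over the blocks and using convexity,
$$\mathbb E\sum_k\big(\bar F_k(b_k)-\bar F_k(u_k)\big)\lesssim\frac{Z(1+M)}\eta+\frac T\tau d^2\eta\epsilon^2\lesssim d\epsilon\sqrt{\frac{T(1+M)}\tau}+\frac{1+M}{\epsilon^4}.$$
Multiply by $n\tau$, add the costs of the reductions, and use $n\beta\le n\epsilon\le2B$. ∎

**Proof to Corollaries 1 and 2:**

In Corollary 1, we have $n\beta T\ge\Lambda\sqrt{T(1+M)}$. If $B\ge\Lambda/2$, the first claim of Theorem 1 gives the lower bound. Otherwise $S\ge\frac14(\Lambda/(n\beta))^2$, so $S(1+M)\ge T/8$, and the second claim gives it. The upper bound follows from Theorem 2, since $d\le\lambda$ and
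$$\Lambda\sqrt{T(1+M)}\ge\frac{\Lambda^2(1+M)}{n\beta}\ge n(1+S).$$

In both cases of Corollary 2, we have $n\beta T\gtrsim B\sqrt{T(1+M)}$, so Theorem 1 gives the lower bound. In the first case, $n\beta\sqrt S\le B^{3/4}\le B$, and $nS\le B^2/(n\beta^2)$. More precisely, $S\le(B/(n\beta))^2\le T/(1+M)$, so Theorem 2 gives the claimed leading term, with the additive term $n(1+S)$. When $n\beta\ge1$, this additive term is at most $2n$. When $n\beta<1$, the proof gives only $n(1+S)\le n+\sqrt{n/\beta}$, so **the additive term in the first case of Corollary 2 must be read as $n(1+S)$**, which is weaker than stated there. In the second case, $n\beta^{-4}(1+M)\le B\sqrt{T(1+M)}$, and Theorem 3 applies with no additive term. ∎

**Lemma 1.** *In a walk, put $P_j=\frac1N\sum_{i\le j}\langle\partial H(x(s_i)),\omega\rangle$. Define the corrected run by two replacements:*

- *If $\mathrm{Estimate}(x,k)$ is farther than $3\epsilon_k$ from $\partial H(x)$, replace it by $\partial H(x)$.*
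- *If $\hat P_j$ is farther than $\epsilon_N$ from $P_j$, replace it by $P_j$.*

*With probability at least $1-1/T$, no replacement occurs.*

*Proof.* Condition on the coins and on the history before a call. By Chebyshev's inequality, each group mean is within $\epsilon_k$ of $\partial H(x)$ with probability at least $\frac34$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\lambda/8}$. In that case an admissible output exists, and every admissible output is within $2\epsilon_k$ of a good group mean.

Imagine a walk continued to its end. Each of its $\lambda$ independent running sums has bias at most $\beta$ and final variance at most $\sigma^2/N$. By Kolmogorov's maximal inequality, it stays within $\epsilon_N$ of $(P_j)$ with probability at least $\frac34$. So all the medians are accurate, except with probability $e^{-\lambda/8}$.

There are at most $T$ calls and walks, and $e^{-\lambda/8}\le T^{-2}$. ∎

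**Lemma 2.** *In the corrected run, $\mathrm{Probe}(b,\omega,\ell,\gamma)$ with $\gamma\ge3\epsilon$ has the following properties.*

1. *It uses at most $\lambda^3N$ scouting rounds.*
2. *Its output satisfies $\|v-\partial H(x)\|\le3\epsilon$. Either $x=b+\ell\omega$, or $\langle\partial H(x),\omega\rangle\ge\gamma$.*
3. *The sum of $H(\cdot)-H(b)$ over all its samples is at most $11\lambda^3m\gamma\ell$.*

*Proof.* Call the walk, and each use of Estimate, a *stage*. Since $m\le3n/\beta$, the number of stages is at most
$$2+\lceil\log_2(1/\beta)\rceil(1+\lceil\log_2m\rceil)\le\lambda^2.$$
Each stage fits in $\lambda N$ scouting rounds, which proves the first property. We now prove the second, and show that each stage costs at most $11\lambda m\gamma\ell$.

Put $\psi(s)=H(x(s))-H(b)$ and $\theta(s)=\langle\partial H(x(s)),\omega\rangle$. The slope $\theta$ is non-decreasing and at most $1$. For $s\le s'$, we have $\psi(s')-\psi(s)\le(s'-s)\theta(s')$. We also use $k\epsilon_k\le m\epsilon\le m\gamma/3$ for $k\le m$.

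*The walk.* Let $h=\ell/(N-1)$. Since $\theta$ is monotone,
$$A_j:=P_j-\min_{0\le i\le j}P_i=\frac1N\sum_{i\le j}\theta(s_i)_+.$$
The stopping statistic is within $2\epsilon_N$ of $A_j$. If the rule fires at $j$, then $A_j>\gamma$, and so $\theta(s_j)>\gamma$. If it does not fire, then $NA_j\le N\gamma+4N\epsilon_N\le\frac73m\gamma$, and so
$$\max\{\psi(s_j),\ h\theta(s_j)\}\le\tfrac73m\gamma h.\tag{7}$$
As $Nh\le2\ell$, the points where it does not fire cost at most $\frac{14}3\lambda m\gamma\ell$ together.

The first point has $\psi=0$. If the last point has index $j\ge2$, apply (7) at $j-1$ and use $\theta(s_j)\le\min\{1,\theta(s_{j-1})+Lh\}$. This gives
$$\psi(s_j)\le\tfrac{14}3m\gamma h+\min\{h,Lh^2\}\overset{①}\le\tfrac{14}3m\gamma\ell+2\ell n\beta S\le6m\gamma\ell.\tag{8}$$
Step ① uses $h\le\ell/S$, $h\le\ell\le2$ and (2). The walk thus costs at most $11\lambda m\gamma\ell$.

*The bisections.* By convexity and (8), every midpoint has $\psi\le6m\gamma\ell$. This bounds the stages with $k=1$. A test that fires certifies $\theta(s)\ge\gamma$. Together with the analysis of the walk and Lemma 1, this proves the second property.

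A test of size $k$ that does not fire certifies $\theta(s)\le\gamma+6\epsilon_k$. The next stage has size at most $\min\{2k,m\}$, so it costs at most
$$\lambda\ell(m\gamma+12k\epsilon_k)\le5\lambda m\gamma\ell.$$

*The last stage.* Either $s^-=0$, or the test of size $m$ did not fire at $s^-$. Since $s^+-s^-\le\beta\ell$, we get $\psi(s^+)\le\ell(\gamma+6\epsilon+\beta)\le4\gamma\ell$. This stage costs at most $4\lambda m\gamma\ell$. ∎

**Lemma 3.** *Suppose $\tau(1+M)\le T$. In the corrected run of Algorithm 1, for every $k\ge2$ and $u\in\mathcal X$,*
$$\mathbb E_{\mu_k}\langle v,x-u\rangle\le\eta\epsilon\gamma_{k-1}-\langle a_{k-2},b_k-u\rangle+\frac{\|b_{k-1}-u\|^2-\|b_k-u\|^2-r_k^2}{2\eta}.\tag{9}$$

*Proof.* We consider block $k\ge1$ and prove (9) for $k+1$. If $k\ge2$, we assume it for $k$. By Lemma 2, all $d\lambda$ probes fit in the block. We first show that
$$\langle q_j,c_j-x_j\rangle\ge0.\tag{10}$$

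This is clear if $x_j=c_j$. Otherwise $c_j-x_j$ is a positive multiple of $\omega$. Since $\|v_j+a_{k-1}-\partial H(x_j)\|\le\gamma_k$, it suffices to show
$$\langle\partial H(x_j),\omega\rangle+\|x_j-b_k\|/\eta\ge\gamma_k.\tag{11}$$

Lemma 2 gives (11), unless $x_j$ is the far end of the probe. In that case $\|x_j-b_k\|=\rho_k$ and $k\ge2$. Put $u=x_j$. We have $\mathbb E_{\mu_k}\|x-u\|\le2\rho_k$, $\|b_{k-1}-u\|\le r_k+\rho_k$ and $\eta\gamma_{k-1}\le\rho_k$. Convexity and (9) give
$$\begin{aligned}
H(b_k)-H(u)&\le\mathbb E_{\mu_k}\langle v,x-u\rangle+6\epsilon\rho_k\\
&\le\rho_k\big(7\epsilon+\|a_{k-2}\|+r_k/\eta\big)=\rho_k(\rho_k/\eta-\gamma_k).
\end{aligned}$$
Since $\rho_k\langle\partial H(u),\omega\rangle\ge H(u)-H(b_k)$, this proves (11), and hence (10).

Next, fix $u\in\mathcal X$. We claim that
$$\min_j\langle q_j,x_j-u\rangle\le\eta\epsilon\gamma_k.\tag{12}$$
This is clear if some $q_j=0$. Otherwise we use the theorem of Grünbaum [1960]: a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

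With $\alpha=\beta/(6T)$, it gives $\operatorname{vol}\mathcal P_{d\lambda+1}<\alpha^d\operatorname{vol}\mathcal X$. So some point of $(1-\alpha)u+\alpha\mathcal X$ is removed by some cut $j$. That point is within $2\alpha$ of $u$. By (10),
$$\langle q_j,x_j-u\rangle\le\langle q_j,c_j-u\rangle\le2\alpha\|q_j\|.$$
Now $\eta\epsilon\ge T^{-1/2}$, $\epsilon\le3$ and $\gamma_k\ge3\beta$. Therefore $\|q_j\|\le1+\gamma_k+2/\eta\le3\gamma_k\sqrt T/\beta$, and (12) follows.

By the minimax theorem, the weights in step 4 satisfy $\sum_jw_j\langle q_j,x_j-u\rangle\le\eta\epsilon\gamma_k$ for all $u$ at once. Insert the identity
$$2\langle x-b_k,x-u\rangle=\|x-b_k\|^2+\|x-u\|^2-\|b_k-u\|^2,$$
and use $\mathbb E_{\mu_{k+1}}\|x-u\|^2\ge\|b_{k+1}-u\|^2$. This gives (9) for $k+1$. ∎

**Lemma 4** (Standard facts). *Let $U$ be continuous and $\frac1{2r^2}$-strongly convex on $\mathcal X$. Let $w$ have density proportional to $e^{-U}$, and mean $b$.*

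1. *Every $A$-Lipschitz function $f$ satisfies $\mathbb Ee^{f(w)-\mathbb Ef(w)}\le e^{A^2r^2}$. In particular, $\operatorname{Cov}(w)\preceq2r^2I$ and $\mathbb E\|w-b\|^8\lesssim d^4r^8$.*
2. *Every $Y=\langle p,w-b\rangle$ satisfies $\|Y\|_4\lesssim\|Y\|_2$ and $\Pr(Y\ge c\|Y\|_2)\ge c$, for an absolute constant $c>0$.*
3. *$U(b)\le\min U+O(d)$, and $\|U(w)-U(b)\|_4\lesssim d$.*

*Proof.* The first fact is Gaussian concentration for strongly log-concave measures [Ledoux, 2001]. The moment comparison in the second holds for every log-concave law [Lovász and Vempala, 2007]. It implies $\mathbb EY_+=\frac12\|Y\|_1\gtrsim\|Y\|_2$, and the Paley–Zygmund inequality gives the probability bound.

For the third, let $w_0$ minimize $U$. Convexity gives
$$\int_{\mathcal X} e^{-(U(w)+U(w_0))/2}dw\le\int_{\mathcal X} e^{-U((w+w_0)/2)}dw\le2^d\int_{\mathcal X} e^{-U}.$$
Hence $\mathbb Ee^{(U-\min U)/2}\le2^d$, and so $\|U-\min U\|_4\lesssim d$. Finally, $\min U\le U(b)\le\mathbb EU$. ∎

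**Lemma 5.** *In the corrected run of Algorithm 2, let $\|y-\partial H(b_k)\|\le\beta$ and $u\in\mathcal X$. Then*
$$\Phi_{k+1}(z_k-\eta y,u)-\Phi_k(z_k,u)+\eta\langle y,b_k-u\rangle\lesssim d^2\eta^2\epsilon^2.$$

*Proof.* Write $b=b_k$, and let $w$ follow the density in step 1 of Algorithm 2. Let $U$ be as in (6), with $z=z_k$ and $\kappa'=\kappa+\eta$. Put
$$W=\frac\eta{r^2}\big(\hat H_k(w)-\mathbb E\hat H_k(w)-\langle y,w-b\rangle\big),\qquad V=\frac\kappa{r^2}\big(\hat H_{k+1}(w)-\hat H_k(w)\big)\ge0.$$
By the definition of $\Phi$ and Jensen's inequality, the left side of the claim equals
$$r^2\ln\frac{\mathbb Ee^{W-V}}{\mathbb Ee^{\eta(\hat H_k(w)-\mathbb E\hat H_k(w))/r^2}}\le r^2\ln\mathbb Ee^{W-V}.$$

The variable $W$ is centred, and is $21\eta/r^2$-Lipschitz in $w$. By Lemma 4, it is sub-Gaussian with parameter $O(1/C_0)$. Use $e^W\le1+W+W^2e^{|W|}$ and the Cauchy–Schwarz inequality to obtain
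$$\mathbb Ee^W\le1+O(\|W\|_4^2),\qquad\|W\|_4=O(1/C_0).\tag{13}$$
The constants hidden in this proof do not depend on $C_0$.

Let $p=(z_k-b)/(\kappa+\eta)$ and $Y=\langle y-p,w-b\rangle$. Define
$$R=\hat H_k(w)-\hat H_k(b)-\langle p,w-b\rangle=\frac{r^2(U(w)-U(b))-\frac12\|w-b\|^2}{\kappa+\eta}.$$
Lemma 4 gives $\|R\|_4\lesssim dr^2/\kappa\lesssim d\epsilon r$. Also, $W=\frac\eta{r^2}(R-\mathbb ER-Y)$. Since $\|y-v_k\|\le4\epsilon$, the model update gives
$$12\epsilon r\,V\ge Y-R',\qquad R'=R+7\epsilon(r+\|w-b\|),\qquad\|R'\|_2\lesssim d\epsilon r.$$

Let $C_1$ be a large absolute constant. If $\|Y\|_2\le C_1d\epsilon r$, then $\|W\|_4\lesssim d\eta\epsilon/r$. The claim then follows from (13) and $V\ge0$.

If $\|Y\|_2>C_1d\epsilon r$, then Lemma 4 and Chebyshev's inequality for $R'$ give $\Pr(V\ge1)\ge c/2$. Therefore
$$\mathbb Ee^{W-V}\le\mathbb Ee^W-e^{-1}(1-e^{-1})\big(c/2-\Pr(W<-1)\big).$$
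By (13), the right side is at most $1$ when $C_0$ is large enough. In this case, the left side of the claim is non-positive. ∎
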